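# Matrix Approximation in Normed Spaces: Row Sampling Characterizes Weak Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deshpande, Rademacher, Vempala, and Wang (Theory of Computing 2006) showed that, in Euclidean space, a few rows of any matrix span a multiplicative approximation to its best rank-$k$ approximation. We determine the norms for which this is true. Our main result is that $O(k)$ rows give a constant factor, for every $k$ and every matrix with rows in a Banach space $X$, if and only if $X$ is a *weak Hilbert space* in the sense of Pisier. Quantitatively, the best factor for ranks up to $n$ lies between $\Omega(\sqrt\Gamma)$ and $O(\Gamma)$, where $\Gamma$ is the largest normalized volume spanned by at most $n$ unit vectors. Neither exponent can be improved, and one sampling algorithm attains the upper bound in every norm. Consequently, an $n$-dimensional norm in which $O(k)$ rows always give a factor $\rho$ embeds in Euclidean space with distortion $O(\rho^2\log n)$. If the approximation must itself have rank $k$, we show that a constant factor is possible only in spaces isomorphic to a Hilbert space. As an application, we characterize the spaces in which function values are as powerful as arbitrary linear measurements for uniform recovery.

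**ACM Classification:** G.1.3, F.2.1

**AMS Classification:** 68W25, 46B07, 41A46

**Key words and phrases:** matrix approximation, subset selection, volume sampling, weak Hilbert spaces.

## 1 Introduction

### 1.1 Motivation

Let $A$ be a matrix whose rows $a_1,\dots,a_m$ belong to a real normed space $X\ne\{0\}$. Fix $q\in[1,\infty]$, and measure the fit of a subspace $V$ by

$$\operatorname{cost}(V)=\Big(\sum_{i=1}^m d(a_i,V)^q\Big)^{1/q},$$

with a maximum in place of the sum when $q=\infty$. Euclidean space with $q=2$ gives the Frobenius norm. The space $\ell_p$ with $q=p$ gives entrywise $\ell_p$ approximation. A function space with $q=\infty$ gives the error of a reduced basis for a family of functions.

In each of these settings, one often wants a subspace spanned by actual rows. The following theorem says that this restriction costs little in Euclidean space.

**Theorem 1.1 ([6]).** *Let $X$ be Euclidean and $q=2$. Every matrix has at most $k+\lceil k(k+1)/\varepsilon\rceil$ rows whose span contains a subspace $F'$ of dimension at most $k$ with*

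$$\operatorname{cost}(F')^2\le(1+\varepsilon)\min_{\dim F\le k}\operatorname{cost}(F)^2 .$$

The number of rows was later reduced to $O(k/\varepsilon)$ [3]. The proofs use orthogonal projections throughout, although the statement makes sense in any norm. This suggests three questions. (1) In which norms do $O(k)$ rows give a constant factor? (2) What governs the factor in the other norms? (3) In which norms can the approximation also be required to have rank $k$?

### 1.2 Our results

Let $\rho(k,r)$ be the least $\rho\ge1$ with the following property: for every matrix with rows in $X$ and every subspace $F$ of dimension at most $k$, some set $S$ of at most $r$ rows satisfies

$$\operatorname{cost}(\operatorname{span}S)\le\rho\cdot\operatorname{cost}(F).$$

A Banach space $X$ is a *weak Hilbert space* [18] if there are constants $\delta,C>0$ such that every finite-dimensional subspace $E$ contains a subspace of dimension at least $\delta\dim E$ that is $C$-isomorphic to a Euclidean space and is the range of a projection on $X$ of norm at most $C$. This class answers the first question.

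**Theorem 1.2.** *For a Banach space $X$ and any $q\in[1,\infty]$, the following are equivalent.*

*(a) For some $b\geq 1$, $\sup_k\rho(k,bk)<\infty$.*

*(b) For every $\varepsilon>0$, $\sup_k\rho(k,(1+\varepsilon)k)<\infty$.*

*(c) $X$ is a weak Hilbert space.*

Some weak Hilbert spaces, such as the 2-convexified Tsirelson space, are not isomorphic to a Hilbert space [19]. Row sampling therefore works in norms that are not equivalent to any Euclidean norm. On the other hand, a weak Hilbert space with a symmetric basis is isomorphic to a Hilbert space [19], so every other symmetric sequence norm is excluded.

The theorem has a quantitative form that is meaningful in finite dimension. Define

$$\operatorname{vol}(x_1,\dots,x_n)=\sup_{\|g_j\|\le1}\big|\det\big(g_j(x_i)\big)\big|,\qquad \Gamma_n=\sup_{\|x_i\|\le1}\operatorname{vol}(x_1,\dots,x_n)^{1/n},$$

where $g_1,\dots,g_n$ range over the dual space $X^*$. The $\Gamma_n$ are the *Grothendieck numbers* of $X$. Put $\Gamma_n^*=\max_{l\le n}\Gamma_l$.

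**Theorem 1.3.** *There is an absolute constant $c>0$ such that for every $X$, every $q$, and all integers $n\ge1$ and $b\ge2$,*

$$\frac cb\sqrt{\Gamma_n^*}\ \le\ \max_{k\le n}\rho(k,bk)\ \le\ 4\,\Gamma_n^* .$$

Both exponents are optimal (Proposition 3.3). The upper bound is proved in Section 2, where we also give an algorithm that attains it up to a constant factor.

The main contribution is the lower bound, which must build a hard matrix in an arbitrary norm from a single large determinant. A useful example is the identity matrix in $\ell_\infty$. Its rows all lie near a subspace of low dimension, but each is far from the span of the others. In a general space, we factor the large determinant through a suitable Euclidean structure. Then either the vectors or the functionals contain a large well-separated subfamily, and in both cases we obtain a matrix that behaves like this example.

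Theorem 1.3 turns a guarantee for row sampling into an embedding.

**Corollary 1.4.** *Let $b\ge2$ be an integer. If $\rho(k,bk)\le\rho$ for all $k\le n$, then every $n$-dimensional subspace of $X$ embeds linearly in Euclidean space with distortion $O(b^2\rho^2\log 2n)$.*

The third question has a different answer, even when all rows may be used.

**Theorem 1.5.** *Let $X$ be an infinite-dimensional Banach space and $q=2$. Call $C$ admissible if, for every matrix, every $k$, and every $F$ of dimension at most $k$, the row space contains a subspace $F'$ of dimension at most $k$ with $\operatorname{cost}(F')\le C\operatorname{cost}(F)$.*

*Some $C$ is admissible if and only if $X$ is isomorphic to a Hilbert space. Every $C>1$ is admissible if and only if $X$ is a Hilbert space.*

Thus the conclusion of Theorem 1.1 characterizes Hilbert spaces among infinite-dimensional Banach spaces.

### 1.3 Related work

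Adaptive sampling and volume sampling were introduced in [6] and developed in [8, 7, 5]. In the Frobenius norm, Guruswami and Sinop [11] proved $\rho(k,r)^2\le(r+1)/(r+1-k)$.

For entrywise $\ell_p$ error, $k$ rows give a factor $k+1$ [4]. With logarithmic oversampling, factors of about $k^{|1/p-1/2|}$ were obtained by Mahankali and Woodruff [15] for $p<2$ and by Woodruff and Yasuda [23] for $p>2$. Lower bounds for particular $\ell_p$ norms appear in [20, 15, 23]. The two cases of our Lemma 3.1 are modeled on their examples in $\ell_\infty$ and $\ell_1$. Song, Woodruff, and Zhong [21] give a zero-one law for entrywise losses, but it allows the factor to grow with $k$ and so does not address question (1).

In the reduced basis literature, the farthest-point algorithm is known to preserve decay rates of Kolmogorov widths in Hilbert space [2]. Its loss in Banach spaces is bounded in [9] and, in terms of distances to Euclidean space, in [22]. These results compare whole sequences of errors. We borrow the triangular matrix of norming functionals from [9], and we use the maximum-volume principle as in [10]. The dependence of widths on the ambient space, which is related to Theorem 1.5, is studied in [16].

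The theory of weak Hilbert spaces is due to Pisier [18, 19], and our converse relies on his regular form of Milman's ellipsoid. Corollary 1.4 is in the spirit of the equivalence between sketching and embedding of Andoni, Krauthgamer, and Razenshteyn [1]. We know of no earlier characterization of the norms that admit constant-factor row selection.

### 1.4 Notation and preliminaries

The norm of $X$ is $\|\cdot\|$, and Euclidean norms are written $|\cdot|$. If $a$ lies outside a finite-dimensional subspace $V$, the Hahn–Banach theorem gives a functional $g$ of norm one with $g|_V=0$ and $g(a)=d(a,V)$. We call $g$ a *witness* for $(a,V)$.

The singular values of a real matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. We use Weyl's inequalities

$$\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M'),\qquad \sigma_{i+j-1}(MM')\le\sigma_i(M)\,\sigma_j(M').$$

By the Cauchy–Binet formula,

$$\big(\sigma_1(M)\cdots\sigma_l(M)\big)^2\le\sum_{|I|=|J|=l}\det(M_{I,J})^2. \tag{1.1}$$

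Hadamard's inequality gives $\Gamma_n\le\sqrt n$. It also gives $\Gamma_n\le D$ if every $n$-dimensional subspace of $X$ embeds in Euclidean space with distortion $D$. We need the following characterization.

**Theorem 1.6 (Pisier [18, 19]).** *A Banach space is a weak Hilbert space if and only if $\sup_n\Gamma_n<\infty$.*

## 2 Approximation in any norm via volumes

### 2.1 Proof that small volumes suffice

We prove a bound for each row separately, which covers all $q$ at once.

**Theorem 2.1.** *Let $\dim F\le k$ and $s\ge1$. There is a set $S$ of at most $k+s-1$ rows such that, for every $i$,*

$$d(a_i,\operatorname{span}S)\le\binom{k+s}{s}^{1/s}\,\Gamma_s\; d(a_i,F).$$

*Proof.* It suffices to assume $d(a_i,F)\le1$ for all $i$ and to prove the bound with $d(a_i,F)$ replaced by $1$. Indeed, we may divide $a_i$ by any $w_i>d(a_i,F)$ and then let $w_i$ decrease to $d(a_i,F)$, since there are only finitely many sets $S$.

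Write $a_i=f_i+e_i$ with $f_i\in F$ and $\|e_i\|\le1$. The bound increases with $k$, so we may assume that the $f_i$ span $F$ and that $\dim F=k$. Choose a $k$-set $S_0$ maximizing $|\det(f_l:l\in S_0)|$, and write $f_i=\sum_{l\in S_0}c_{il}f_l$. By Cramer's rule and maximality, every square minor of $(c_{il})$ has absolute value at most $1$.

For $t=1,\dots,s$, let $a_{i_t}$ be a row farthest from

$$V_{t-1}=\operatorname{span}(S_0\cup\{i_1,\dots,i_{t-1}\}),$$

and let $h_t$ be its distance. Then $h_1\ge\dots\ge h_s$. We must bound $h_s$, so assume $h_s>0$.

Let $g_t$ be a witness for $(a_{i_t},V_{t-1})$. The matrix $N_{tu}=g_u(a_{i_t})$ is lower triangular with diagonal $h_1,\dots,h_s$. Each $g_u$ vanishes on the rows in $S_0$, so

$$N_{tu}=g_u\Big(a_{i_t}-\sum_{l\in S_0}c_{i_tl}a_l\Big)=g_u(e_{i_t})-\sum_{l\in S_0}c_{i_tl}\,g_u(e_l). \tag{2.1}$$

Thus $N=[\,I\ \ {-C}\,]M$, where $C=(c_{i_tl})$ and $M$ is an $(s+k)\times s$ matrix with entries $g_u(e_i)$. The $s\times s$ minors of the first factor are at most $1$ in absolute value, and those of $M$ are at most $\Gamma_s^s$. Cauchy–Binet gives

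$$h_s^s\le\det N\le\binom{k+s}{s}\Gamma_s^s .$$

Take $S=S_0\cup\{i_1,\dots,i_{s-1}\}$. □

### 2.2 Algorithm

The set $S_0$ depends on the unknown subspace $F$. The algorithm avoids this dependence by repeatedly adding $k$ rows and then keeping $k$ that have large volume. We work with exact real arithmetic and an oracle that, given $a$ and $V$, returns $d(a,V)$ and a witness that we can evaluate. In finite dimension, this oracle is a convex program.

The algorithm maintains a list of vectors and a list of functionals. Let $V$ be the span of the listed vectors. A *sampling step* picks row $i$ with probability proportional to $d(a_i,V)^q$, or picks a farthest row if $q=\infty$. It appends the vector

$$x=\frac{\operatorname{cost}(V)}{d(a_i,V)}\,a_i$$

and a witness $g$ for $(x,V)$, so that $g(x)=\operatorname{cost}(V)$. If the cost ever reaches zero, we stop and output the current rows.

> **Sample and Prune**
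>
> Input: rows $a_1,\dots,a_m\in X$, an integer $k$, and $q\in[1,\infty]$.
>
> Output: a set of at most $2k$ rows.
>
> 1. Starting from empty lists, perform $k$ sampling steps.
> 2. Repeat $T=\lceil\log_2 2k\rceil$ times:
>
>    (a) Perform $k$ more sampling steps, and record the $2k$ current rows.
>
>    (b) Form $M=(g_j(x_i))$. Find a $k\times k$ minor of absolute value at least $4^{-k}\sigma_1(M)\cdots\sigma_k(M)$.
>
>    (c) Keep only the vectors and functionals of this minor, and halve the vectors.
> 3. Output the recorded set of least cost.

Step 2(b) is derandomized volume sampling [5]. Decide for each row, and then for each column, whether to keep it, taking the option that retains more of the sum in (1.1). These partial sums are computable from characteristic polynomials of Gram matrices. The $4k$ decisions lose a factor of at most $16^k$ in the squared determinant.

**Theorem 2.2.** *For every $F$ of dimension at most $k$, with probability at least $3/4$ the output has cost $O(\Gamma_k)\operatorname{cost}(F)$. The implied constant is absolute. The algorithm makes $O(mk\log 2k)$ oracle calls and polynomially many other operations.*

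*Proof.* An early stop is a success, and we regard all later samples and random quantities as zero. For any seminorm $\nu$ fixed before a sampling step, the new vector satisfies

$$\mathsf E\,\nu(x)^q\le\sum_i\nu(a_i)^q. \tag{2.2}$$

For $q=\infty$ we have $\nu(x)\le\max_i\nu(a_i)$, and the $\ell_q$ expressions below are read as maxima.

*One round.* Let $D_t$ be the absolute determinant of $(g_j(x_i))$ after round $t$, with $D_0$ taken after Step 1. Let $c_t$ be the cost of the set recorded in round $t$. The new functionals vanish on all earlier vectors in the list, so $|\det M|\ge D_{t-1}c_t^k$.

Write $x_i=f_i+e_i$ with $f_i\in F$ and $\|e_i\|=d(x_i,F)$. Put

$$M'=(g_j(e_i)),\qquad y_t=\Big(\frac1k\sum_{i=1}^{2k}\|e_i\|^q\Big)^{1/q}.$$

By the AM–GM inequality, each $k\times k$ minor of $M'$ is at most $(\Gamma_ky_t)^k$ in absolute value. Since $M-M'$ has rank at most $k$, Weyl's inequality and (1.1) give

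$$\sigma_{k+1}(M)\cdots\sigma_{2k}(M)\le\sigma_1(M')\cdots\sigma_k(M')\le(4\Gamma_ky_t)^k .$$

Steps 2(b) and 2(c) ensure $\sigma_1(M)\cdots\sigma_k(M)\le8^kD_t$. Hence

$$c_t\le32\,\Gamma_k\,y_t\,(D_t/D_{t-1})^{1/k}. \tag{2.3}$$

*The residuals.* A vector sampled in round $u$ has been halved $t-u$ times if it is still present in round $t$. Summing (2.2) over all earlier samples, with $\nu=d(\cdot,F)$, gives $\mathsf E\,y_t\le3\operatorname{cost}(F)$. With probability at least $7/8$, the mean of $y_1,\dots,y_T$ is therefore at most $24\operatorname{cost}(F)$.

*The determinants.* Let $Z$ be the $\ell_q$ norm of $\operatorname{vol}(a_{i_1},\dots,a_{i_k})$ over all ordered $k$-tuples. Volume is a seminorm in each argument. Applying (2.2) backwards in time shows that the vectors from any $k$ prescribed sampling steps have expected volume at most $Z$. So, with probability at least $7/8$,

$$D_T\le8\,((T+1)k)^kZ. \tag{2.4}$$

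To compare $Z$ with $D_0$, we adapt an argument of [8, 7]. Let $V_0\subset\dots\subset V_{k-1}$ be the spans used in Step 1, so that $D_0=\prod_l\operatorname{cost}(V_{l-1})$. Given $v_1,\dots,v_k\in X$, John's theorem provides a Euclidean norm on $V_{k-1}+\operatorname{span}(v_i)$ with $\|x\|\le|x|\le\sqrt{2k}\,\|x\|$. In an orthonormal basis adapted to the $V_l$, the coordinates of $v_i$ in positions $l$ and later are at most $\sqrt{2k}\,d(v_i,V_{l-1})$ in absolute value. The Euclidean volume of the $v_i$ dominates $\operatorname{vol}(v_1,\dots,v_k)$ and is at most $2^k$ times their largest $k\times k$ minor. Therefore

$$\operatorname{vol}(v_1,\dots,v_k)\le(8k)^{k/2}\sum_{\pi}\prod_{l=1}^k d(v_{\pi(l)},V_{l-1}),$$

where $\pi$ ranges over permutations. Minkowski's inequality gives $Z\le(8k)^{k/2}k!\,D_0$.

Together with (2.4), this shows $(D_T/D_0)^{1/(kT)}=O(1)$. Taking the geometric mean of (2.3) over $t$ completes the proof. □

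## 3 Row sampling forces small volumes

*Proof of Theorem 1.3.* The upper bound is Theorem 2.1 with $s=k$.

For the lower bound, decrease $n$ until $\Gamma_n=\Gamma_n^*$. This leaves $\Gamma_n^*$ unchanged. If $n<16b$, then $\sqrt{\Gamma_n}\le n^{1/4}\le2b$, and the claim follows from $\rho\ge1$.

Otherwise, put $k=\lfloor n/(16b)\rfloor$ and $m=\lfloor n/8\rfloor$. Then $k\ge n/(32b)$ and $bk\le m/2$. Take the matrix supplied by Lemma 3.1, which is proved below. Some subspace of dimension at most $k$ has cost at most $m^{1/q}$. The span of any $bk$ rows leaves at least $m/2$ rows at distance at least $h$. Hence

$$\rho(k,bk)\ge\frac h2\ge\frac{\sqrt{\Gamma_n}}{768\,Kb}. \qquad\square$$

**Lemma 3.1.** *Suppose $\Gamma_n=\Gamma_n^*$, and let $1\le k\le m=\lfloor n/8\rfloor$. There are $a_1,\dots,a_m\in X$, all within distance $1$ of one subspace of dimension at most $k$, such that each is at distance at least*

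$$h=\frac{k\sqrt{\Gamma_n}}{12\,Kn}$$

*from the span of the others.*

Here $K$ is the constant in the following theorem, which is the case $\alpha=1$ of [19, Theorem 7.13].

**Theorem 3.2 (Pisier).** *There is an absolute constant $K\ge1$ such that every $n$-dimensional normed space $E$ has a Euclidean norm with the following properties for each $1\le k\le n$.*

*(i) Some subspace $F$ of dimension less than $k$ satisfies $d(x,F)\le K\frac nk|x|$ for all $x\in E$, with distance measured in $\|\cdot\|$.*

*(ii) Some subspace $G$ of codimension less than $k$ satisfies $|x|\le K\frac nk\|x\|$ for all $x\in G$.*

*Proof of Lemma 3.1.* Write $\Gamma=\Gamma_n$. Choose vectors $x_1,\dots,x_n$ and functionals $g_1,\dots,g_n$ of norm at most one such that $M=(g_j(x_i))$ has $|\det M|\ge\Gamma^n/2$.

We first show that $M$ has many large singular values. For $l\le n/2$, inequality (1.1) and $\Gamma_l\le\Gamma$ give

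$$\sigma_1(M)\cdots\sigma_l(M)\le\binom nl\Gamma^l\le2^{n-1}\Gamma^l .$$

Hence $\sigma_{l+1}(M)^{n-l}\ge2^{-n}\Gamma^{n-l}\ge(\Gamma/4)^{n-l}$. In particular,

$$\sigma_{4m-1}(M)\ge\Gamma/4. \tag{3.1}$$

Give $E=\operatorname{span}(x_1,\dots,x_n)$ the Euclidean structure of Theorem 3.2, and write $g_j=\langle\cdot,y_j\rangle$ on $E$. In orthonormal coordinates $M=UW^T$, where $U$ has rows $x_i$ and $W$ has rows $y_j$. By (3.1) and Weyl's inequality, at least one of $U,W$ has $\sigma_{2m}\ge\sqrt\Gamma/2$.

In that matrix, choose $m$ rows of maximum Euclidean volume and number them $1,\dots,m$. Let $V$ be the span of all but one of them. By maximality, the omitted row is a row farthest from $V$. Since $\dim V=m-1$, the squared Euclidean distances of all $n$ rows from $V$ sum to at least

$$\sigma_m^2+\dots+\sigma_{2m}^2\ge(m+1)\Gamma/4\ge n\Gamma/32 .$$

Each chosen row is therefore at Euclidean distance at least $\sqrt\Gamma/6$ from the span of the others. Equivalently, the chosen rows have biorthogonal vectors $z_1,\dots,z_m$ with $|z_j|\le6/\sqrt\Gamma$. Put

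$$\eta=\frac{6Kn}{k\sqrt\Gamma}=\frac1{2h}.$$

*Case 1: the chosen rows come from $W$.* Then $g_j(z_i)=\delta_{ij}$ for $i,j\le m$. Set $a_i=z_i/\eta$. The functional $g_i$ shows that $a_i$ is at distance at least $1/\eta\ge h$ from the span of the others. By Theorem 3.2(i), $d(a_i,F)\le1$ for every $i$.

*Case 2: the chosen rows come from $U$.* Then $\langle x_i,z_j\rangle=\delta_{ij}$ for $i,j\le m$. By Theorem 3.2(ii), the restriction of $\langle\cdot,z_j\rangle$ to $G$ has norm at most $\eta$. Extend it to $\varphi_j\in X^*$ with $\|\varphi_j\|\le\eta$. These functionals need not be biorthogonal to the $x_i$, but the discrepancy has rank less than $k$. We repair it by moving the $x_i$ inside a $k$-dimensional subspace.

Let $L=\operatorname{span}(x_1,\dots,x_m)$. Since $n-2m\ge k$, there is a $k$-dimensional subspace $F\subseteq E$ with $F\cap L=\{0\}$ on which all the $\varphi_j$ vanish. Choose a linear map $\Phi:L\to F$ with kernel $L\cap G$.

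The functional $\langle\cdot,z_j\rangle-\varphi_j$ on $L$ vanishes on this kernel, so it equals $\psi_j\circ\Phi$ for some functional $\psi_j$ on $F$. Extend $\psi_j$ by zero on $L$, and then to a bounded functional on $X$. For $t>0$, set

$$a_i=x_i+t\,\Phi x_i .$$

Then $d(a_i,F)\le1$, and

$$(\varphi_j+t^{-1}\psi_j)(a_i)=\varphi_j(x_i)+\psi_j(\Phi x_i)=\delta_{ij}.$$

For large $t$, all the functionals $\varphi_j+t^{-1}\psi_j$ have norm at most $2\eta$. Each $a_i$ is then at distance at least $1/(2\eta)=h$ from the span of the others. □

*Proof of Theorem 1.2.* Clearly (b) implies (a). In (a) we may increase $b$ to an integer that is at least $2$. Theorem 1.3 then shows that $\Gamma_n$ is bounded, and Theorem 1.6 gives (c).

Assume (c), and apply Theorem 2.1 with $s=\lceil\varepsilon k\rceil$. It uses at most $(1+\varepsilon)k$ rows, and its factor is at most $e(1+1/\varepsilon)\sup_n\Gamma_n$. □

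*Proof of Corollary 1.4.* We use the classical factorization criterion [17, Chapter 2]. It states that $E$ embeds linearly in a Hilbert space with distortion $D$ if

$$\sum_j\Big\|\sum_iO_{ji}x_i\Big\|^2\le D^2\sum_i\|x_i\|^2$$

for all finite families $x_i\in E$ and all orthogonal matrices $O$. By duality, it suffices to bound $\sum_l\sigma_l(M)$ for $M=(g_j(x_i))$ with $\sum_i\|x_i\|^2=\sum_j\|g_j\|^2=1$.

The squares of the $l\times l$ minors of $M$ sum to at most $\Gamma_l^{2l}/(l!)^2$. By (1.1), $\sigma_l(M)\le e\Gamma_l/l$. If $\dim E=n$, then $M$ has rank at most $n$, so $D=e\,\Gamma_n^*(1+\ln n)$ works. Theorem 1.3 gives $\Gamma_n^*\le(b\rho/c)^2$. □

The gap between the two sides of Theorem 1.3 is unavoidable.

**Proposition 3.3.** *(i) In $\ell_\infty$, $\rho(k,bk)=\Omega\big(\sqrt{k/\log bk}\big)$ for every integer $b\ge2$, while $\Gamma_k^*\le\sqrt k$.*

*(ii) For every $0<\delta<1/10$ there is an integer $b$ such that, for all large $n$, some norm on $\mathbb R^n$ has $\Gamma_n\ge\sqrt n/(2\ln n)$ and $\rho(k,bk)\le n^{1/4+3\delta}$ for all $k$ and $q$.*

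*Proof.* (i) Let $m=2bk$. With positive probability, $m$ random vectors in $\{\pm k^{-1/2}\}^k$ have pairwise inner products $O(\sqrt{\log(m)/k})$. Their Gram matrix has rank at most $k$ and is entrywise this close to the identity. Each row of the identity is at distance $1$ from the span of the others.

(ii) Implied constants below may depend on $\delta$. Let $H$ be an $n\times n$ matrix of independent standard Gaussians. With probability tending to one,

$$\max_{i,j}|H_{ij}|\le\ln n,\qquad\sigma_1(H)\le3\sqrt n,\qquad|\det H|^{1/n}\ge\sqrt n/2 .$$

Writing $B_1,B_2$ for the unit balls of $\ell_1^n,\ell_2^n$, take the norm with unit ball

$$(B_1+n^{-1/4}B_2)\cap\{x:\|Hx\|_\infty\le\ln n\}.$$

The coordinate vectors have norm at most one, and the rows of $H/\ln n$ have dual norm at most one. This gives the bound on $\Gamma_n$.

*Discretization.* Put $\theta=n^{-1/2+\delta}$, $w=\sqrt{n\theta}=n^{1/4+\delta/2}$, and $\mathcal N=B_1\cap\theta\mathbb Z^n$. Then $|\mathcal N|\le(2n+1)^{1/\theta}$. Rounding toward zero puts each point of $B_1$ within Euclidean distance $\sqrt\theta$ of $\mathcal N$.

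The dual unit ball is contained in $H^TB_1+n^{1/4}B_2$. Thus vectors and functionals of norm at most one can be written as

$$x=\alpha+y,\quad g=H^T\beta+z,\qquad\alpha,\beta\in\mathcal N,\quad|y|\le2\sqrt\theta,\quad|z|\le4w .$$

Here $g(x)=\alpha^TH^T\beta+\langle H^T\beta,y\rangle+\langle z,x\rangle$, with $|H^T\beta|\le3\sqrt n$ and $|x|\le2$. For $p$ such vectors and $p$ such functionals, it follows that

$$(g_j(x_i))=P^TH^TQ+R,\qquad\sum_l\sigma_l(R)\le14\,pw, \tag{3.2}$$

where $P$ has columns $\alpha_i$ and $Q$ has columns $\beta_j$.

*Two uniform estimates.* For $k\ge\sqrt n$, put $s=50k$ and $p=\lceil10/\delta\rceil s$. We claim that, with probability tending to one, for all such $k$ with $p\le n$ and all $P,Q\in\mathcal N^p$,

$$\sigma_{3s}(P^TH^TQ)\le\frac{2p}{\sqrt s}\,\sigma_s(P)\sigma_s(Q),\qquad \sigma_{2k}(P^TH^TQ)\ge\frac{\sqrt s}4\,\sigma_s(P)\sigma_s(Q). \tag{3.3}$$

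For the first estimate, remove the top $s-1$ singular components of $P$ and of $Q$. This changes the product by rank at most $2s-2$. The remainder has Frobenius norm at most $\sigma_s(P)\sigma_s(Q)$ times that of a $p\times p$ Gaussian matrix. The latter exceeds $2p$ with probability at most $e^{-p^2/2}$.

For the second, restrict to the top $s$ singular directions. This gives the lower bound $\sigma_s(P)\sigma_s(Q)\sigma_{2k}(G)$, where $G$ is an $s\times s$ Gaussian matrix. The Frobenius distance from $G$ to the matrices of rank at most $2k$ is a 1-Lipschitz function of $G$, with mean at least $s-1-2\sqrt{2ks}\ge s/2$. It is at least $s/4$ except with probability $e^{-s^2/32}$, and then $\sigma_{2k}(G)\ge\sqrt s/4$.

There are $|\mathcal N|^{2p}=e^{o(s^2)}$ pairs $(P,Q)$ and at most $n$ values of $k$, so a union bound proves the claim. Fix an $H$ with all these properties.

*Selecting the rows.* For $k<\sqrt n$, Theorem 2.1 gives $\rho(k,2k)\le4n^{1/4}$. For larger $k$, put $L=\lceil1/\delta\rceil$. Normalize the rows as in the proof of Theorem 2.1 and run its farthest-point selection for $Lp$ steps. Since $k+Lp=O(k)$, it suffices to show $h_{Lp}\le n^{1/4+3\delta}$.

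Suppose otherwise. Then $Lp\le n$. Split the triangular matrix $N$ of that proof into $p\times p$ blocks. By (2.1) and (3.2), block $(i,j)$ equals $P_i^TH^TQ_j+R_{ij}$ up to a matrix of rank at most $k$, where $\sigma_k(R_{ij})=O(w)$.

By (2.1), the entries of $N$ are at most $k+1$ in absolute value. A diagonal block therefore has $\sigma_1\le n^2$, and its determinant is at least $n^{(1/4+3\delta)p}$. Since $n^{10s}\le n^{\delta p}$, it has $\sigma_{5s}\ge n^{1/4+2\delta}$. The first estimate in (3.3) now gives

$$\sqrt s\,\sigma_s(P_i)\sigma_s(Q_i)=\Omega(n^{1/4+2\delta}). \tag{3.4}$$

Block $(i,i+1)$ is zero, so the second estimate gives

$$\sqrt s\,\sigma_s(P_i)\sigma_s(Q_{i+1})=O(n^{1/4+\delta/2}).$$

Hence $\sigma_s(Q_{i+1})\le n^{-\delta}\sigma_s(Q_i)$ for large $n$. All the $\sigma_s(P_i)$ and $\sigma_s(Q_i)$ are at most $\sqrt{p/s}=O(1)$. It follows that $\sigma_s(Q_L)=O(n^{\delta-1})$, whereas (3.4) gives $\sigma_s(Q_L)=\Omega(n^{-1/4})$. This is a contradiction. □

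## 4 Approximation of rank exactly $k$

We reduce Theorem 1.5 to two classical results. Suppose that for all finite-dimensional subspaces $G\subseteq E$ of an infinite-dimensional Banach space $X$, there is a projection of $E$ onto $G$ of norm at most $C$. Then $X$ is isomorphic to a Hilbert space (Lindenstrauss and Tzafriri [14]). If $C=1$, then $X$ is a Hilbert space (Kakutani [12]).

*Proof of Theorem 1.5.* For the "if" directions, project $F$ onto the row space, orthogonally with respect to an equivalent Hilbert norm.

Conversely, let $C$ be admissible. Fix nonzero finite-dimensional subspaces $G\subseteq E$, and let $\lambda$ be the least norm of a projection of $E$ onto $G$. It suffices to prove $\lambda\le C$.

We start with the usual trace duality. The projections onto $G$ form an affine space of operators on $E$. By Hahn–Banach, some functional of norm one on the space of operators equals $\lambda$ on all of them. It has the form

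$$D\mapsto\sum_{i=1}^mc_i\,g_i(De_i),\qquad c_i>0,\quad\sum_ic_i=1,\quad\|e_i\|,\|g_i\|\le1,$$

with $e_i\in E$ and $g_i\in X^*$. By repeating terms, assume $m>\dim G$. This functional vanishes on each operator $\varphi(\cdot)x$ with $x\in G$ and $\varphi|_G=0$. Therefore the operator $Tx=\sum_ic_ig_i(x)e_i$ maps $G$ into $G$. Evaluating the functional on a projection gives $\operatorname{tr}(T|_G)=\lambda$.

Let $Z=\{(c_ig_i(x))_{i\le m}:x\in G\}\subset\mathbb R^m$ and $k=m-\dim Z$. Choose a $k$-dimensional subspace $F\subseteq\bigcap_i\ker g_i$ with $F\cap E=\{0\}$. Choose $f_1,\dots,f_m\in F$ whose space of linear relations is exactly $Z$. Consider the matrix with rows $\sqrt{c_i}\,(e_i+tf_i)$, for which $\operatorname{cost}(F)\le1$.

By admissibility, there are vectors $w_i^t$ in its row space such that $\sum_ic_i\|w_i^t\|^2\le C^2$ and the vectors

$$v_i^t=e_i+tf_i-w_i^t$$

have rank at most $k$. Along a sequence $t\to\infty$, let $w_i^t\to x_i+y_i$ with $x_i\in E$ and $y_i\in F$.

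We claim that $x_i\in G$. A bounded sequence in the row spaces has the form $\sum_lu_le_l+t\sum_lu_lf_l$ with $\sum_lu_lf_l\to0$. So the distance of $u$ from $Z$ tends to zero. The claim follows because $\sum_lz_le_l\in G$ for every $z\in Z$.

The $F$-components of the vectors $v_i^t/t$ converge to the $f_i$, so they have rank $k$ for large $t$. They then have the same linear relations as the $v_i^t$, and this space of relations converges to $Z$. Taking limits of the $E$-components gives $\sum_iz_i(e_i-x_i)=0$ for all $z\in Z$. In other words, $Tx=\sum_ic_ig_i(x)x_i$ on $G$. Taking traces,

$$\lambda=\sum_ic_i\,g_i(x_i)=\sum_ic_i\,g_i(x_i+y_i)\le\Big(\sum_ic_i\|x_i+y_i\|^2\Big)^{1/2}\le C. \qquad\square$$

## 5 Application: Recovery from function values

Let $Y$ be a Banach space, and let $J$ be a bounded linear map from $Y$ to the functions on a finite set $\Omega$. We want to recover $Jf$ in the maximum norm, for all $\|f\|\le1$, from measurements fixed in advance. Let $e_k^{\rm all}$ be the optimal worst-case error using $k$ bounded linear measurements of $f$. Let $e_k^{\rm val}$ be the optimal error using $k$ values of $Jf$. For general classes, known bounds on uniform recovery from values lose a factor of order $\sqrt k$ against widths; see [13].

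**Corollary 5.1.** *For every $J$ and $k$, $e_{2k}^{\rm val}\le4\,\Gamma_k(Y)\,e_k^{\rm all}$. There are integers $b,C$ such that $e_{bk}^{\rm val}\le C\,e_k^{\rm all}$ for all $\Omega$, $J$, and $k$ if and only if $Y$ is a weak Hilbert space.*

*Proof.* Regard the functionals $a_\omega(f)=(Jf)(\omega)$ as rows in $X=Y^*$. Every matrix with rows in $Y^*$ arises this way.

Measurements spanning $V\subseteq Y^*$ allow error exactly $\max_\omega d(a_\omega,V)$. For the upper bound, predict $a_\omega(f)$ using a nearest element of $V$. For the lower bound, $f$ and $-f$ are indistinguishable when $V$ annihilates $f$, and the norm of $a_\omega$ restricted to such $f$ is $d(a_\omega,V)$.

Finally, $\Gamma_k(Y^*)=\Gamma_k(Y)$, because the unit ball of $Y$ is weak-star dense in that of $Y^{**}$. Apply Theorems 2.1, 1.3, and 1.6 with $q=\infty$. □

## 6 Conclusions

Constant-factor approximation by $O(k)$ rows characterizes weak Hilbert spaces, and requiring the approximation to have rank $k$ narrows the class to spaces isomorphic to a Hilbert space.

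We do not have a formula that gives $\rho(k,bk)$ within a constant factor for every norm. Proposition 3.3 shows that $\Gamma_k^*$ alone cannot provide one. It would also be interesting to characterize the norms in which polynomially many rows give a constant factor.
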